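\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ap}{\overset{+}{\rightarrow}}
\newcommand{\am}{\overset{-}{\rightarrow}}
\newcommand{\amk}[1]{\overset{#1}{\rightarrow}}
\newcommand{\modelswc}{\models_{\mathrm{wc}}}
\newcommand{\Model}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Incompleteness Results for Inequational Reasoning\\
with Marked Types in a Full Higher-Order Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moss and Icard axiomatized variable-free inequational reasoning about monotone and antitone constants in full type hierarchies over weakly complete preorders. They expected completeness to extend to marked types, where any arrow in a type may be declared monotone or antitone. We show that it does not. If terms may be compared at any common supertype, then consequence from finitely many hypotheses is $\Pi^0_2$-hard, over weakly complete base preorders and also over arbitrary ones. So no effective proof system is sound and complete. If only terms with the same argument types may be compared, then over weakly complete base preorders the logic is not compact, and some decidable set of hypotheses has a $\Pi^1_1$-hard set of consequences. Both results use a construction showing that every nonempty preorder is a retract of the space of monotone self-maps of a weakly complete preorder. Finally, even for first-order operations on weakly complete preorders, no set of valid inferences with boundedly many premises is complete.
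\end{abstract}

\section{Introduction}

\paragraph{Tonoids and marked types}
Subtraction preserves the order in one argument and reverses it in the other. Dunn's tonoids~\cite{Dunn} are ordered algebras whose operations come with information of this kind. \emph{Marked types} put the information on the arrows, so that subtraction has type $\beta\ap\beta\am\beta$. Marked arrows may also be nested: $(\beta\ap\beta)\am\beta$ is the type of antitone operations on monotone functions. The monotonicity calculus of Icard and Moss~\cite[Section 5]{IM} derives inequalities between terms built by application from constants of such types. It is complete for a class of general (Henkin) structures. Its intended models are the \emph{full} structures, where a type contains every function that respects its marks.

\paragraph{The theorem of Moss and Icard}
The first completeness theorem for full structures in this area is due to Moss and Icard~\cite{MI}. Their types are unmarked, but a constant may be tagged as monotone or antitone in its first argument. They assume that the base preorders are \emph{weakly complete}, meaning that any two points have a common upper bound and a common lower bound. They then give a finite set of rules which derives all consequences of any set of hypotheses, finite or infinite.

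That language cannot express the type of subtraction. In their conclusion, Moss and Icard state the expectation that the calculus with marked types is also complete for full structures, at least over weakly complete preorders.

\paragraph{What this paper does}
We refute this expectation, and give lower bounds that apply to other proof systems as well. With marked types there is a choice about which terms may be compared. One may allow comparison at any common supertype. Or one may allow only \emph{plain} inequalities, whose two sides have the same argument types. Plain inequalities belong to the language of~\cite{IM}. We prove three results, each with one base type and with no variables, abstraction or connectives.
\begin{enumerate}
\item With comparison at common supertypes, consequence from \emph{finite} sets of hypotheses is $\Pi^0_2$-hard, and hence not recursively enumerable. This holds over every class of base preorders which includes the weakly complete posets (Theorem~\ref{thm-main}).
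\item For plain inequalities over weakly complete base preorders, compactness fails. So no sound system with finite proofs is complete for infinite sets of hypotheses. Moreover, one decidable set of hypotheses has a $\Pi^1_1$-hard set of consequences (Theorems~\ref{thm-compact} and~\ref{thm-tree}).
\item For the first-order types of tonoids, no set of valid inferences with boundedly many premises is complete, even for finite sets of hypotheses. This holds over every class of weakly complete preorders which contains the three-element chain (Theorem~\ref{thm-tonoid}).
\end{enumerate}

The first two results are possible because the language has hidden quantifiers. An inequality between functions speaks of all arguments. A chain of inequalities between functionals may pass through an argument that no term denotes, and so it can test whether a certain function exists. Weak completeness does not help, because it places no restriction on the retracts of a monotone function space (Lemma~\ref{lem-retract}).

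\paragraph{Related work}
Completeness for full structures goes back to Friedman's theorem on the simply typed lambda calculus without hypotheses~\cite{Friedman}. Hypotheses with higher-order variables are known to be very expressive: equations between lambda terms can axiomatize higher-order logic~\cite{Kaminski}. When quantifiers and equality are confined to base types, Brown and Smolka recover completeness for standard models~\cite{BS}. A marked calculus with variables and abstraction appears in~\cite{IMT}.

The closest negative result is in~\cite[Section 2.4]{MI}. It adapts an example of Awodey to show that one particular calculus becomes incomplete when variables, including one of function type, are allowed in hypotheses. This was a reason for omitting variables in~\cite{MI}. We know of no earlier non-axiomatizability result for the variable-free language. Techniques borrowed from other areas are credited where they are used.

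\subsection{Background: preorders and retracts}

We work in ZFC, and all preorders are nonempty. We write $x\equiv y$ for $x\le y\le x$, and $x\frown y$ when $x$ and $y$ have a common upper bound. The \emph{components} of a preorder are the classes of the equivalence relation generated by $\le$. Functions are ordered pointwise, and $[X,Y]$ is the preorder of monotone functions from $X$ to $Y$.

A function equivalent to a monotone function is monotone, and likewise for antitone functions. A function is both monotone and antitone exactly when its values on each component are all equivalent.

\begin{lemma}\label{lem-basic}
Let $X$ and $Y$ be preorders, and let $x,y\in X$.
\begin{enumerate}
\item If $f\le g:X\to Y$ with $f$ monotone and $g$ antitone, and $x\frown y$, then $f(x)\le g(y)$.
\item If $x\frown y$ fails and $p\le q$ in $Y$, then there are such $f\le g$ with $f(x)=q$ and $g(y)=p$.
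\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is from~\cite{MI}: if $x,y\le z$, then $f(x)\le f(z)\le g(z)\le g(y)$. For (2), let $f(z)$ be $q$ if $z\ge x$ and $p$ otherwise. Let $g(z)$ be $p$ if $z\ge y$ and $q$ otherwise.
\end{proof}

\begin{definition}
$X$ is a \emph{retract} of $Y$ if there are monotone maps $e:X\to Y$ and $r:Y\to X$ with $r\circ e=\id$.
\end{definition}

In this case $e$ also reflects the order. Retractions compose, and each factor of a product is a retract of it. Suppose that $(e,r)$ and $(e',r')$ make $X$ and $X'$ retracts of $Y$ and $Y'$. Then the maps
\begin{equation}\label{eq-lift}
f\mapsto e'\circ f\circ r,\qquad g\mapsto r'\circ g\circ e
\end{equation}
make the preorder of all functions $X\to X'$ a retract of that of all functions $Y\to Y'$. Both maps send monotone functions to monotone ones and antitone functions to antitone ones.

\section{Syntax and Semantics}

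\subsection{Marked types, and their full structures}

Marks, subtyping and coercions follow~\cite{IM,IMT}. The \emph{marks} are $+$, $-$ and $\cdot$. The \emph{types} are generated from a base type $\beta$ by forming $\sigma\amk{m}\tau$ for each mark $m$. We omit the mark $\cdot$ and associate arrows to the right. Each type has the form $\sigma_1\amk{m_1}\cdots\sigma_n\amk{m_n}\beta$, and $\sigma_1,\ldots,\sigma_n$ is its list of \emph{argument types}. The subtype relation is defined inductively by $\beta\preceq\beta$ and
\[
(\sigma\amk{m}\tau)\preceq(\sigma'\amk{m'}\tau')
\quad\text{if}\quad \sigma'\preceq\sigma,\quad \tau\preceq\tau',\quad m'\in\{m,\cdot\}.
\]

\begin{definition}
A \emph{signature} is a set of typed constants. Each constant is a term. If $t:\sigma\amk{m}\tau$ and $u:\sigma'$ are terms with $\sigma'\preceq\sigma$, then $tu:\tau$ is a term. An \emph{inequality} is an expression $t\le_\rho u$, where the types of $t$ and $u$ are subtypes of $\rho$. It is \emph{plain} if these three types have the same list of argument types.
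\end{definition}

\paragraph{Full structures}
A preorder $P$ determines a preorder $P_\sigma$ for each type. We put $P_\beta=P$. The preorder at $\sigma\amk{m}\tau$ consists of all monotone, all antitone, or all functions $P_\sigma\to P_\tau$, according as $m$ is $+$, $-$ or $\cdot$. For $\sigma\preceq\sigma'$ there is a monotone \emph{coercion} $\pi:P_\sigma\to P_{\sigma'}$. It is the identity at $\beta$, and at function types it is $f\mapsto\pi\circ f\circ\pi$.

\begin{definition}
A \emph{full structure over $P$} assigns an element $\sem{c}\in P_\sigma$ to each constant $c:\sigma$. We extend it by $\sem{tu}=\sem{t}(\pi\sem{u})$. It satisfies $t\le_\rho u$ if $\pi\sem{t}\le\pi\sem{u}$ in $P_\rho$.

For a class $\mathcal K$ of preorders, $\Gamma\models_{\mathcal K}A$ means that every full structure over a member of $\mathcal K$ which satisfies the inequalities in $\Gamma$ also satisfies $A$. We write $\modelswc$ for the class of weakly complete preorders.
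\end{definition}

In a plain inequality both coercions into $P_\rho$ are inclusions, so we omit $\rho$. In the other inequalities that we use, the coercions just restrict a function to a subset of its domain, or restrict the functions which are passed to a functional. As in~\cite{MI}, weak completeness is required of the base preorder.

\subsection{A transfer lemma}

The next lemma is the familiar lifting of a retraction through a type hierarchy.

\begin{lemma}\label{lem-transfer}
If $X$ is a retract of $Y$, then for each full structure over $X$ there is a full structure over $Y$ satisfying exactly the same inequalities.
\end{lemma}

\begin{proof}
Iterating (\ref{eq-lift}) gives maps $e_\sigma,r_\sigma$ which make $X_\sigma$ a retract of $Y_\sigma$. Both families commute with coercions, by simultaneous induction on $\preceq$. The step for $e$ is
\[
e(\pi f)=e\circ\pi\circ f\circ\pi\circ r=\pi\circ e\circ f\circ r\circ\pi=\pi(e f),
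\]
and the step for $r$ is symmetric. Also $e(f)(e(x))=e(f(x))$. So if each constant $c$ is reinterpreted as $e\sem{c}$, then each term $t$ denotes $e\sem{t}$. The lemma follows because every $e_\rho$ preserves and reflects the order.
\end{proof}

\section{Incompleteness for Full Weakly Complete Structures}

The main theorem needs two constructions on preorders. The first lets us turn an arbitrary countermodel into a weakly complete one. The second shows that subtypes can imitate prescribed subsets of a poset. We then use these subsets to simulate a counter machine.

\subsection{The Retraction Lemma}

For a preorder $K$, define $K=K_0\subseteq K_1\subseteq\cdots$ as follows. To obtain $K_{n+1}$, add to $K_n$ new points $u^n_{S,\alpha}$ and $l^n_{S,\alpha}$ for each nonempty finite $S\subseteq K_n$ and each $\alpha<\omega_1$. The order is generated by that of $K_n$ together with
\[
l^n_{S,\alpha'}\le l^n_{S,\alpha}\le x\le u^n_{S,\alpha}\le u^n_{S,\alpha'}
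\qquad(x\in S,\ \alpha\le\alpha').
\]
Call $(u^n_{S,\alpha})_\alpha$ the \emph{upper chain over $S$ at stage $n$}. The order on $K_n$ is unchanged. In $K_{n+1}$, every point above $u^n_{S,\alpha}$ belongs to the same chain. A point of $K_n$ is below $u^n_{S,\alpha}$ iff it is below a member of $S$. The dual facts hold for the points $l^n_{S,\alpha}$.

Let $W(K)=\bigcup_n K_n$. It is weakly complete, and it is a poset if $K$ is. No new point lies between two older ones. Hence $K$ is \emph{convex} in $W(K)$: if $x\le y\le z$ and $x,z\in K$, then $y\in K$.

Below, ``increasing'' is meant in the weak sense.

\begin{lemma}\label{lem-chains}
Let $(a_\alpha)_{\alpha<\omega_1}$ be an increasing sequence in $K_n$ with no upper bound in $K_n$.
\begin{enumerate}
\item It has no upper bound in $W(K)$.
\item If $(d_\alpha)_{\alpha<\omega_1}$ is increasing in $W(K)$ and $a_\alpha\le d_\alpha$ for all $\alpha$, then some $d_\alpha$ belongs to $K_n$.
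\end{enumerate}
\end{lemma}

\begin{proof}
Let $m\ge n$, and suppose that uncountably many $a_\alpha$ lie below points of the upper chain over $S$ at stage $m$. Since $S$ is finite, uncountably many lie below one member of $S$. That member is an upper bound of the whole sequence in $K_m$.

An upper bound in $K_{m+1}\setminus K_m$ must lie on an upper chain, and so it yields an upper bound in $K_m$. This proves (1) by induction on $m$.

If (2) fails, then for some $m\ge n$ uncountably many $d_\alpha$ lie in $K_{m+1}\setminus K_m$. These lie on upper chains, since they are above points of $K_m$. They are pairwise comparable, so they lie on a single chain. The first paragraph now gives an upper bound, contradicting (1).
\end{proof}

\begin{lemma}[Retraction Lemma]\label{lem-retract}
Let $X$ be any preorder, and let $R$ be weakly complete. There is a weakly complete $P$ such that $X$ is a retract of $[P,P]$ and $R$ is a retract of $P$. If $X$ and $R$ are posets, so is $P$.
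\end{lemma}

\begin{proof}
Let $J=W(J_0)$, where $J_0$ has one point, and let $Q=W(X\times J)$. Call $g\in[J,Q]$ a \emph{section} if $g(j)\in X\times\{j\}$ for all $j$.

\begin{claim}
Every $f\in[J,Q]$ which is comparable with a section $g$ is a section.
\end{claim}

\begin{proof}
The construction is self-dual, so assume $g\le f$. Fix $j\in J$. Take any $n$ with $j\in J_n$, and let $c_\alpha=u^n_{\{j\},\alpha}$. This sequence has no upper bound in $J_{n+1}$, and hence none in $J$. So $(g(c_\alpha))_\alpha$ has no upper bound in $X\times J$. By Lemma~\ref{lem-chains}(2), some $f(c_\alpha)$ lies in $X\times J$. Since $g(j)\le f(j)\le f(c_\alpha)$, convexity gives $f(j)\in X\times J$.

Thus $f$ has a second coordinate $\varphi:J\to J$, which is monotone and satisfies $\varphi\ge\id$. Fix $j$ again, and this time choose $n$ so that both $j$ and $\varphi(j)$ are in $J_n$. Apply Lemma~\ref{lem-chains}(2) in $J$ to $c_\alpha\le\varphi(c_\alpha)$. Some $\varphi(c_\alpha)$ lies in $J_{n+1}$, and so it equals some $c_{\alpha'}$. Then $\varphi(j)\le c_{\alpha'}$. As $\varphi(j)\in J_n$, this implies $\varphi(j)\le j$. Since $J$ is a poset, $\varphi(j)=j$.
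\end{proof}

Fix $j_0\in J$ and $x_0\in X$. Let $e(x)$ be the section $j\mapsto(x,j)$. Let $r(g)$ be the first coordinate of $g(j_0)$ if $g$ is a section, and $x_0$ otherwise. By the claim, $r$ is monotone. So $X$ is a retract of $[J,Q]$. Put $P=J\times Q\times R$. All three factors are retracts of $P$, and by (\ref{eq-lift}), $[J,Q]$ is a retract of $[P,P]$.
\end{proof}

\begin{remark}\label{rem-countable}
In particular, $P_{\beta\ap\beta}$ can be disconnected although $P$ is weakly complete. By Lemma~\ref{lem-basic}(2), the rule $(\textsc{wc}_1)$ of~\cite{MI}, which infers $ft\le gu$ from $f\le g$ for monotone $f$ and antitone $g$, is therefore unsound at marked types.

This cannot happen for countable $P$. In that case there is a cofinal sequence $p_0\le p_1\le\cdots$, and taking the first $p_i$ above two given points is a monotone operation. Applying this operation and its dual pointwise shows that every $P_\sigma$ is weakly complete.
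\end{remark}

\subsection{The Coloring Lemma}

Let $\kappa=\beta\to\beta\to\beta\to\beta\to\beta$, with its four arrows numbered $0,1,2,3$. We call these numbers \emph{colors}. Let $\kappa_c$ be $\kappa$ with arrow $c$ marked $+$, so that $\kappa_c\preceq\kappa$. When $P$ is understood, put
\[
T=P_\kappa,\qquad T_c=P_{\kappa_c}.
\]
So $T$ consists of all functions $P^4\to P$, and $T_c$ of those which are monotone in argument $c$.

\begin{lemma}[Coloring Lemma]\label{lem-color}
Let $X$ be a poset in which each point is comparable with only finitely many points. Let $A_0,\ldots,A_3\subseteq X$ be down-closed sets with a common point $*$. Then there are a poset $P$, which is not an antichain, and monotone maps $e:X\to T$ and $r:T\to X$ such that
\[
r\circ e=\id,\qquad e[A_c]\subseteq T_c,\qquad r[T_c]\subseteq A_c\qquad(c=0,1,2,3).
\]
\end{lemma}

\begin{proof}
Let $Y$ be $\mathbb N$ with the fence order $0\sqsubset1\sqsupset2\sqsubset3\sqsupset\cdots$. Let $P=X\times Y^4$. Put $(x,\vec y)\le(x',\vec y\,')$ iff $x\le x'$ and, for each $c$,
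\[
y_c=y'_c,\qquad\text{or else}\qquad y_c\sqsubset y'_c\ \text{ and }\ x\in A_c.
\]
This is a partial order; transitivity holds because the $A_c$ are down-closed. The maps $\iota(y)=(*,y,y,y,y)$ and $\varpi(x,\vec y)=y_0$ make $Y$ a retract of $P$. Define
\[
e(x)(p_0,p_1,p_2,p_3)=(x,\varpi p_0,\varpi p_1,\varpi p_2,\varpi p_3).
\]
Then $e$ is monotone and $e[A_c]\subseteq T_c$.

For $F\in T$, define $x_F:\mathbb N^4\to X$ and $\delta_F:\mathbb N^4\to\mathbb Z^4$ by
\begin{equation}\label{eq-delta}
F(\iota y_0,\iota y_1,\iota y_2,\iota y_3)=(x_F(\vec y),\ \vec y+\delta_F(\vec y)).
\end{equation}
Call $F$ \emph{tame} if both $x_F$ and $\delta_F$ have finite range. If $F\le G$, then $x_F\le x_G$, and $\delta_F$ and $\delta_G$ differ by at most $1$ in each coordinate. By our assumption on $X$, it follows that $F$ is tame iff $G$ is.

Measure density in $\mathbb N^4$ along the cubes $[0,N)^4$. The set $E=(2\mathbb N)^4$ has positive density. So there is an ultrafilter $\mathcal U$ containing $E$ and the complements of all sets of density zero. For tame $F$, let $r(F)$ be the value that $x_F$ takes on a set in $\mathcal U$. For other $F$, let $r(F)=*$. By the last paragraph, $r$ is monotone. For $F=e(x)$, the function $x_F$ is constantly $x$ and $\delta_F=0$. Hence $r\circ e=\id$.

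It remains to show that $r(F)\in A_c$ for tame $F\in T_c$. Let $k$ be the size of the range of $\delta_F$. Fix all coordinates of $\vec y$ except $y_c$. Then $y_c\mapsto y_c+\delta_F(\vec y)_c$ is a monotone map $Y\to Y$. So it sends consecutive integers to integers differing by at most $1$. It follows that the integer $\delta_F(\vec y)_c$ never increases as $y_c$ runs through $0,1,2,\ldots$. Hence it changes fewer than $k$ times.

Write $\vec y\,'$ for $\vec y$ with $y_c$ increased by $1$, and let $B=\{\vec y:\delta_F(\vec y)_c\ne\delta_F(\vec y\,')_c\}$. We have shown that $B$ has at most $kN^3$ points in $[0,N)^4$. So $E\setminus B\in\mathcal U$. Let $\vec y\in E\setminus B$. Since $y_c\sqsubset y_c+1$, the value of (\ref{eq-delta}) at $\vec y$ is below its value at $\vec y\,'$. Since $\vec y\notin B$, these values differ in their $Y$-coordinate numbered $c$. By the definition of the order, $x_F(\vec y)\in A_c$. Therefore $r(F)\in A_c$.
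\end{proof}

\subsection{Lemmas on counter machines}

A \emph{machine} $M$ has two counters and finitely many states, some of which are called \emph{ticking}. Its next step is determined by its state and by which counters are zero. A step enters a state and adds $-1$, $0$ or $1$ to each counter, never making it negative. So $M$ has a unique infinite run $(q_t,i_t,j_t)_{t\in\mathbb N}$ starting from $(q_0,0,0)$. Let $n_t$ be the number of $t'<t$ such that $q_{t'}$ is ticking. We say that $M$ \emph{ticks forever} if $n_t$ is unbounded.

The set of machines which tick forever is $\Pi^0_2$-hard. Indeed, two-counter machines effectively simulate Turing machines~\cite{Minsky}. So from an index of a recursively enumerable set we can compute a machine which enumerates it and ticks once for each new element. The set of indices of infinite recursively enumerable sets is $\Pi^0_2$-complete~\cite{Rogers}.

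Color the natural numbers by letting $\chi(0)=0$, and letting $\chi(n)\in\{1,2,3\}$ be congruent to $n$ modulo $3$ for $n>0$. For a color $c$ put $c^\sharp=\chi(c+1)$. Then $\chi(n+1)=\chi(n)^\sharp$ for all $n$. A \emph{move} of $M$ is a tuple
\begin{equation}\label{eq-move}
(q,\chi(i),\chi(j),q',\chi(i'),\chi(j'))
\end{equation}
such that $M$ steps from $(q,i,j)$ to $(q',i',j')$, whether or not $(q,i,j)$ occurs in the run. The finite set of moves can be computed by examining $i,j\le4$.

\begin{lemma}\label{lem-move}
Let $q,q'$ be any states, and let $i,j,i',j'\in\mathbb N$ satisfy $|i-i'|\le1$ and $|j-j'|\le1$. If the tuple (\ref{eq-move}) is a move, then $M$ steps from $(q,i,j)$ to $(q',i',j')$.
\end{lemma}

\begin{proof}
The colors tell us which of $i,j$ are zero. They also determine $i'-i$ and $j'-j$ modulo $3$, and hence exactly.
\end{proof}

\begin{definition}
The signature for $M$ has the following constants, for all colors $c$, states $q$ and moves $\mu$:
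\[
\begin{array}{lll}
a:\kappa_0,\quad b:\kappa & h:\kappa\ap\kappa & h_c:\kappa_c\to\kappa_{c^\sharp}\\[3pt]
f_q:\kappa\to\kappa\to\kappa\to\beta\quad &
k_\mu:\kappa\ap\kappa\ap\kappa\amk{m}\beta\quad &
l_\mu:\kappa\am\kappa\am\kappa\amk{m'}\beta\\[3pt]
s:\kappa_0\to\beta & g:\kappa\ap\kappa\ap\kappa\to\beta & g':\kappa\am\kappa\am\kappa\to\beta\\[3pt]
\Phi,\Psi:(\kappa_0\to\beta)\to\beta & \Theta:(\kappa\to\beta)\to\beta.
\end{array}
\]
Here $(m,m')$ is $(+,-)$ if the first state of $\mu$ is ticking, and $(\cdot,\cdot)$ otherwise. Write $\langle c,d\rangle$ for the type $\kappa_c\to\kappa_d\to\kappa\to\beta$. The finite set $\Gamma_M$ consists of the following, for all $c$, $q$ and $\mu$.
\begin{itemize}
\item[(H1)] $a\le b$, \quad $ha\le b$, \quad $h\le_{\kappa_c\to\kappa}h_c$, \quad $h_c\le_{\kappa_c\to\kappa}h$.
\item[(H2)] $f_q\le_{\langle c,d\rangle}k_\mu$, \quad $k_\mu\le l_\mu$, \quad $l_\mu\le_{\langle c',d'\rangle}f_{q'}$, \quad where $\mu=(q,c,d,q',c',d')$.
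\item[(H3)] $f_q\le g$, \quad $g\le g'$, \quad $g'\le g$.
\item[(H4)] $s\le_{\kappa_0\to\beta}f_{q_0}aa$, \quad $gaa\le_{\kappa_0\to\beta}s$.
\item[(H5)] $\Phi\le_{(\kappa\ap\beta)\to\beta}\Theta$, \quad $\Theta\le_{(\kappa\am\beta)\to\beta}\Psi$.
\end{itemize}
\end{definition}

The first two arguments of $f_q$ hold the counters. The third may take one $\frown$-step in $T$ at each tick. If $M$ ticks forever, it can travel any finite distance, and (H5) will detect this.

\begin{lemma}\label{lem-forever}
If $M$ ticks forever, then every full model of $\Gamma_M$, over any preorder $P$, satisfies $\Phi s\le\Psi s$.
\end{lemma}

\begin{proof}
We write constants for their interpretations. By (H1), $h(x)\equiv h_c(x)\in T_{c^\sharp}$ for $x\in T_c$. Since $T_{c^\sharp}$ is closed under $\equiv$, we have $h[T_c]\subseteq T_{c^\sharp}$. Also $a\frown h(a)$, and $h$ preserves $\frown$. So the points $v_i=h^i(a)$ satisfy
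\[
v_i\in T_{\chi(i)},\qquad v_i\frown v_{i+1}.
\]

Let $x,y\in T_0$ be in the same component of $T$. Choose a sequence $x=x_0\frown x_1\frown\cdots$ in $T$ which is eventually equal to $y$. We claim that for all $t$,
\[
s(x)\le f_{q_t}(v_{i_t},v_{j_t},x_{n_t}).
\]
For $t=0$ this is (H4). Let $\mu$ be the move made at time $t$. By (H2) and Lemma~\ref{lem-basic}(1),
\begin{align*}
f_{q_t}(v_{i_t},v_{j_t},x_{n_t})&\le k_\mu(v_{i_t},v_{j_t},x_{n_t})\\
&\le l_\mu(v_{i_{t+1}},v_{j_{t+1}},x_{n_{t+1}})\le f_{q_{t+1}}(v_{i_{t+1}},v_{j_{t+1}},x_{n_{t+1}}).
\end{align*}
Here the third argument changes only if $q_t$ is ticking, and then $k_\mu$ and $l_\mu$ have the required marks. This proves the claim.

Since $M$ ticks forever, $x_{n_t}=y$ for some $t$. By (H3), $g$ is both monotone and antitone in each of its first two arguments. All the $v_i$ lie in one component. Hence
\[
s(x)\le g(v_{i_t},v_{j_t},y)\equiv g(a,a,y)\le s(y).
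\]
Exchanging $x$ and $y$ gives $s(x)\equiv s(y)$.

It follows that $s:T_0\to P$ extends to some $H:T\to P$ which is both monotone and antitone. On a component which meets $T_0$, give the points outside $T_0$ one of the values that $s$ takes there. On the other components, let $H$ be constant. Since the structure is full, $H$ belongs to both $P_{\kappa\ap\beta}$ and $P_{\kappa\am\beta}$. So (H5) gives $\Phi(s)\le\Theta(H)\le\Psi(s)$.
\end{proof}

\begin{lemma}\label{lem-finite}
If $M$ does not tick forever, then $\Phi s\le\Psi s$ fails in some full model of $\Gamma_M$ over a poset.
\end{lemma}

\begin{proof}
Let $n=\max_t n_t$. Let $X$ be the disjoint union of a point $*$ and two infinite fences
\[
v_0<u_0>v_1<u_1>\cdots,\qquad w_0<u'_0>w_1<u'_1>\cdots.
\]
Put $A_0=\{*,v_0,w_0,w_{n+1}\}$, and $A_c=\{*\}\cup\{v_i:\chi(i)=c\}$ for $c=1,2,3$. These sets consist of minimal points. Take $P$, $e$ and $r$ from Lemma~\ref{lem-color}, and fix points $0<1$ in $P$.

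\emph{The hypotheses (H1).} Let $\bar h:X\to X$ send $v_i$ to $v_{i+1}$, $u_i$ to $u_{i+1}$, and all other points to $*$. It is monotone, and $\bar h[A_c]\subseteq A_{c^\sharp}$. Put $a=e(v_0)$, $b=e(u_0)$ and $h=e\circ\bar h\circ r$. Then $h[T_c]\subseteq T_{c^\sharp}$, and we let $h_c$ be the restriction of $h$. Now (H1) holds.

\emph{The hypotheses (H2)--(H4).} Let $Z_m$ be the part of the second fence from $w_0$ to $w_m$. If $z\in Z_m$ and $z\frown z'$, then $z'\in Z_{m+1}$. Define subsets of $X^3$ by
\[
\bar f_q=\{(v_{i_t},v_{j_t},z): t\in\mathbb N,\ q_t=q,\ z\in Z_{n_t}\},\qquad
\bar g=\bar g'=X\times X\times Z_n.
\]
For a move $\mu=(q,c,d,q',c',d')$, give $X^3$ the product order, except that the third factor is ordered by equality if $q$ is not ticking. Let $\bar k_\mu$ be the up-closure of $\bar f_q\cap(A_c\times A_d\times X)$. Let $\bar l_\mu$ be the down-closure of $\bar k_\mu$. Then
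\begin{equation}\label{eq-closed}
\bar l_\mu\cap(A_{c'}\times A_{d'}\times X)\subseteq\bar f_{q'}.
\end{equation}
To see this, take a triple on the left. It has a common upper bound with some $(v_{i_t},v_{j_t},z)$, where $q_t=q$, $\chi(i_t)=c$, $\chi(j_t)=d$ and $z\in Z_{n_t}$. So it has the form $(v_{i'},v_{j'},z')$, where $|i'-i_t|\le1$, $|j'-j_t|\le1$, $\chi(i')=c'$, $\chi(j')=d'$ and $z'\in Z_{n_{t+1}}$. By Lemma~\ref{lem-move}, $(q',i',j')=(q_{t+1},i_{t+1},j_{t+1})$. This proves (\ref{eq-closed}).

Let $f_q(x,y,z)$ be $1$ if $(r(x),r(y),r(z))\in\bar f_q$, and $0$ otherwise. Interpret $k_\mu$, $l_\mu$, $g$ and $g'$ in the same way. These functions respect their marks because $r$ is monotone. Since $r[T_c]\subseteq A_c$, the definitions and (\ref{eq-closed}) give (H2) and (H3).

For $z\in T_0$, let $s(z)$ be $1$ if $r(z)=w_0$, and $0$ otherwise. Then (H4) holds, because $(v_0,v_0,w_0)\in\bar f_{q_0}$ and $Z_n\cap A_0=\{w_0\}$.

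\emph{The hypotheses (H5).} The points $e(w_0)$ and $e(w_{n+1})$ of $T_0$ lie in one component of $T$, and $s$ takes the values $1$ and $0$ on them. So no extension of $s$ to $T$ is both monotone and antitone. Let $\Phi$ be $1$ at $s$ and $0$ elsewhere. Let $\Theta$ be $1$ at the monotone extensions of $s$ and $0$ elsewhere. Let $\Psi$ be constantly $0$. Then (H5) holds, while $\Phi(s)=1$ and $\Psi(s)=0$.
\end{proof}

\subsection{Incompleteness theorem}

\begin{theorem}[Incompleteness]\label{thm-main}
Let $\mathcal K$ be a class of preorders which includes all weakly complete posets. The set of pairs $(\Gamma,A)$ such that $\Gamma$ is a finite set of inequalities, not necessarily plain, and $\Gamma\models_{\mathcal K}A$ is $\Pi^0_2$-hard. In particular, it is not recursively enumerable.
\end{theorem}

\begin{proof}
Let $\dagger$ replace $\beta$ by $\beta\ap\beta$ in all types, including those of constants and the subscripts of inequalities. This preserves $\preceq$. For every $P$ and $\sigma$ we have $P_{\sigma^\dagger}=[P,P]_\sigma$, with the same coercions. So a full structure over $P$ for a translated signature is the same thing as a full structure over $[P,P]$ for the original one. We show that
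\[
M\text{ ticks forever}\quad\text{iff}\quad\Gamma_M^\dagger\models_{\mathcal K}(\Phi s\le\Psi s)^\dagger.
\]
From left to right, apply Lemma~\ref{lem-forever} over $[P,P]$. If $M$ does not tick forever, Lemma~\ref{lem-finite} gives a countermodel to the untranslated entailment over some poset $X$. By Lemma~\ref{lem-retract}, $X$ is a retract of $[P,P]$ for a weakly complete poset $P$. Lemma~\ref{lem-transfer} gives a countermodel over $[P,P]$. This is a countermodel over $P\in\mathcal K$ to the translated entailment.
\end{proof}

The theorem rules out every sound and complete system with mechanically checkable finite proofs, including systems whose proofs use variables or auxiliary constants.

\section{Variations and Extensions}

The hypotheses $\Gamma_M$ compare functions with different domains. In this section all inequalities are plain.

\subsection{Plain inequalities and the failure of compactness}

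Call a sequence of functions $f_0\le f_1\le\cdots$ \emph{alternating} if $f_i$ is monotone for even $i$ and antitone for odd $i$. Over a weakly complete preorder, an infinite alternating sequence forces a certain monotone upper bound to exist. No finite one does.

\begin{lemma}\label{lem-infinite}
Let $R$ be weakly complete, and let $f_0\le f_1\le\cdots$ be an infinite alternating sequence of functions $X\to R$. If $g:X\to R$ is both monotone and antitone, then $f_0\frown g$ in $[X,R]$.
\end{lemma}

\begin{proof}
We may work in each component of $X$ separately. Fix a point $x^*$ of the component. Let $d(x)$ be the least $k\ge1$ for which there is a zigzag $x=x_0\le x_1\ge x_2\le\cdots$ with $x_k=x^*$. If $x\le y$, then $d(x)\le d(y)$, since $x$ may replace $y$ as the first point of a zigzag. Along a zigzag we have $f_i(x_i)\le f_i(x_{i+1})\le f_{i+1}(x_{i+1})$. So $f_0(x)\le f_{d(x)}(x^*)$.

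Choose $p_1\le p_2\le\cdots$ in $R$ with $p_k$ above both $f_k(x^*)$ and $g(x^*)$. Then $x\mapsto p_{d(x)}$ is monotone, and it is above $f_0$ and $g$.
\end{proof}

For the finite case we need a pigeonhole argument. It is of a kind familiar from work on point-finite covers of metric spaces~\cite{PR,AKR}, and we claim no novelty for it. For $N\ge1$, let $V_N=\omega_0\times\cdots\times\omega_{N-1}$. A \emph{line} is a subset of $V_N$ obtained by fixing all coordinates but one.

\begin{lemma}\label{lem-lines}
If a function $\gamma$ on $V_N$ takes finitely many values on each line, then $\gamma(u)=\gamma(v)$ for some $u,v$ which differ in every coordinate.
\end{lemma}

\begin{proof}
The case $N=1$ is clear. The set $V_{N+1}=V_N\times\omega_N$ is the union of $\aleph_{N-1}$ lines, so $\gamma$ takes at most $\aleph_{N-1}$ values on it. For each $\alpha<\omega_N$, induction gives $u_\alpha,v_\alpha\in V_N$ which differ in every coordinate and satisfy $\gamma(u_\alpha,\alpha)=\gamma(v_\alpha,\alpha)$. Two distinct ordinals $\alpha,\alpha'$ give the same triple $(u_\alpha,v_\alpha,\gamma(u_\alpha,\alpha))$. The points $(u_\alpha,\alpha)$ and $(v_\alpha,\alpha')$ are as required.
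\end{proof}

We use $0$ and $1$ both for points and for the constant functions with those values.

\begin{lemma}\label{lem-short}
There is a weakly complete poset $P$ with points $0<1$ such that for each $n$ there is an alternating sequence $f_0\le\cdots\le f_n$ of functions $[P,P]\to P$ with the following properties: $0\le f_0$, and no monotone function is above both $f_0$ and $1$.
\end{lemma}

\begin{proof}
We first find such functions $X\to R$, for a poset $X$ and a weakly complete poset $R$.

Let $X_N$ consist of the points and lines of $V_N$, each point being below the lines through it. Let $X$ be the disjoint union of the $X_N$. Call a subset of some $V_N$ \emph{small} if any two of its points agree in some coordinate. A \emph{family} is a finite set of small sets which has $\emptyset$ as a member.

Let $R$ be the disjoint union of the small sets and the families, each ordered by inclusion. In addition, put a small set below a family when it is included in a member of that family. Then $R$ has a least element $0=\emptyset$, and any two elements lie below a family. Let $1$ be the family $\{\emptyset\}$. The elements above $1$ are exactly the families.

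Given $n$, put $N=n+2$. Outside $X_N$, let every $f_i$ be $0$. On $X_N$, let $f_0(x)$ be the set of points $v\le x$, and let
\[
f_{i+1}(x)=\bigcup_{y\ge x}f_i(y)\quad(i\text{ even}),\qquad
f_{i+1}(x)=\bigcup_{y\le x}f_i(y)\quad(i\text{ odd}).
\]
This sequence is alternating. Each point in $f_i(x)$ is joined to $x$ by at most $i+1$ incidences. So any two such points are joined through at most $i+1$ lines, and differ in at most $i+1$ coordinates. Hence $f_i(x)$ is small for $i\le n$.

Suppose that $H:X\to R$ is monotone and above $f_0$ and $1$. Its values are families. For $v\in V_N$, choose $\gamma(v)\in H(v)$ with $v\in\gamma(v)$. On a line $L$, all values of $\gamma$ belong to the finite set $H(L)$. By Lemma~\ref{lem-lines}, some small set contains two points which differ in every coordinate. This is a contradiction.

Finally, take $P$ from Lemma~\ref{lem-retract} for $X$ and $R$. The first map in (\ref{eq-lift}) carries $0$, $1$ and the $f_i$ to functions $[P,P]\to P$ of the required kind. The second would carry a monotone upper bound of the images of $f_0$ and $1$ back to such an $H$.
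\end{proof}

Write $\xi=\beta\ap\beta$. Take constants $f_i:\xi\ap\beta$ for even $i$, and $f_i:\xi\am\beta$ for odd $i$, together with
\[
g:\xi\ap\beta,\qquad g':\xi\am\beta,\qquad
\Phi:(\xi\ap\beta)\ap\beta,\qquad\Psi:(\xi\ap\beta)\am\beta.
\]

\begin{theorem}\label{thm-compact}
Let $\Gamma=\{g\le g',\ g'\le g,\ \Phi\le\Psi\}\cup\{f_i\le f_{i+1}:i\in\mathbb N\}$. Then $\Gamma\modelswc\Phi f_0\le\Psi g$, but no finite subset of $\Gamma$ has this consequence.
\end{theorem}

\begin{proof}
The entailment follows from Lemmas~\ref{lem-infinite} and~\ref{lem-basic}(1). Given a finite subset, choose $n$ so that it mentions no $f_i$ with $i>n$. Interpret $f_0,\ldots,f_n$ by Lemma~\ref{lem-short}, the other $f_i$ as $0$, and $g,g'$ as $1$. Lemma~\ref{lem-basic}(2) gives $\Phi\le\Psi$ with $\Phi(f_0)=1$ and $\Psi(g)=0$.
\end{proof}

Thus the logic has a valid inference which needs infinitely many premises. We can iterate it along a tree.

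\begin{theorem}\label{thm-tree}
There is a decidable set $\Gamma$ of plain inequalities whose set of plain $\modelswc$-consequences is $\Pi^1_1$-hard.
\end{theorem}

\begin{proof}
By Kleene's normal form for $\Pi^1_1$ sets~\cite{Rogers}, there is a decidable tree $\mathcal S\subseteq\mathbb N^{<\omega}$ whose nodes lying on no infinite branch form a $\Pi^1_1$-complete set. Keep $g$ and $g'$. For each $\nu\in\mathcal S$, take constants $f^\nu_i$ typed like $f_i$, and
\[
\Phi^\nu:(\xi\ap\beta)\ap\xi\to\beta,\qquad\Psi^\nu:(\xi\ap\beta)\am\xi\to\beta.
\]
Let $\Gamma$ contain $g\le g'$, $g'\le g$, all $\Phi^\nu\le\Psi^\nu$, and, for $\nu\in\mathcal S$ and $i\in\mathbb N$,
\[
\begin{array}{ll}
f^\nu_i\le f^\nu_{i+1}&\text{if }\nu i\notin\mathcal S,\\[3pt]
f^\nu_i\le\Phi^{\nu i}f^{\nu i}_0\quad\text{and}\quad\Psi^{\nu i}g\le f^\nu_{i+1}\qquad&\text{if }\nu i\in\mathcal S.
\end{array}
\]
Let $A_\nu$ be $\Phi^\nu f^\nu_0\le\Psi^\nu g$. We show that $\Gamma\modelswc A_\nu$ iff $\nu$ lies on no infinite branch.

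Suppose that $A_{\nu i}$ holds for all children $\nu i\in\mathcal S$ of $\nu$ in a model of $\Gamma$ over a weakly complete preorder. Then $(f^\nu_i)_i$ is alternating, and $A_\nu$ follows as in Theorem~\ref{thm-compact}. Well-founded induction gives one direction.

For the other, let $B$ be an infinite branch. Work over $P$ from Lemma~\ref{lem-short}, with $g=g'=1$. If $\nu n\in B$, take $f^\nu_0,\ldots,f^\nu_n$ from that lemma. Let all remaining $f^\nu_i$ be $0$. Then $f^\nu_i\le f^\nu_{i+1}$ unless $\nu i\in B$, and in that case $f^\nu_{i+1}=0$.

Put $b_{\nu i}=f^\nu_i$, and $b_\nu=1$ at the root. For $\nu\notin B$, let $\Phi^\nu$ and $\Psi^\nu$ be constantly $b_\nu$. For $\nu\in B$, use Lemma~\ref{lem-basic}(2) to choose $\Phi^\nu\le\Psi^\nu$ with $\Phi^\nu(f^\nu_0)=b_\nu$ and $\Psi^\nu(g)=0$. This is a model of $\Gamma$. For $\nu\in B$, the assertion $A_\nu$ says that $b_\nu\le0$. This is false at the root. At $\nu n\in B$ it would give $f^\nu_0\le f^\nu_n\le0\le1$, making $1$ a monotone upper bound of $f^\nu_0$ and $1$. So $A_\nu$ fails for all $\nu\in B$.
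\end{proof}

\subsection{The types of tonoids}

One might respond to Remark~\ref{rem-countable} by requiring weak completeness at every type, or by allowing only complete lattices. Our last result applies to those classes too. A \emph{tonoid type} is a type all of whose argument types are $\beta$. We use the standard method of finding a set closed under all valid inferences with few premises~\cite{CFP}; for results of this kind in natural logic, see~\cite{PHM}.

\begin{theorem}\label{thm-tonoid}
For each $k$ there are a finite signature of tonoid types and a finite entailment $\Gamma\modelswc A$ over it with the following property. One cannot derive $A$ from $\Gamma$ by inferences in that signature which have at most $k$ premises and are valid in all full structures over the three-element chain.
\end{theorem}

\begin{proof}
Let $n=2k+3$. Take a constant $a:\beta$. For $1\le c\le n$ and $m\in\{+,-\}$, take $n$-ary constants $f^m_c$ and $g^m_c$ with mark $m$ on arrow $c$ and $\cdot$ on the others. Let $\Gamma$ consist of all inequalities between two $g$-symbols, together with
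\[
f^+_n\le f^-_n\le f^+_{n-1}\le f^-_{n-1}\le\cdots\le f^+_1\le f^-_1,
\qquad f^-_1a\cdots a\le g^+_1a\cdots a.
\]
Let $A$ be $f^+_n\le g^+_1$. Over a weakly complete preorder, the step $f^+_c\le f^-_c$ lets us replace argument $c$ by $a$, by Lemma~\ref{lem-basic}(1). Also, all values of $g^+_1$ are equivalent. Hence $f^+_n(\vec x)\le f^-_1(a,\ldots,a)\le g^+_1(\vec x)$, and $\Gamma\modelswc A$.

Define $\Model$ over the chain $-1<0<1$ as follows. The symbols $a$, $f^+_n$ and all $g$-symbols denote $0$. Both $f^\pm_1$ denote the characteristic function of $(x_2,\ldots,x_n)\ne(0,\ldots,0)$. All other $f$-symbols denote the characteristic function of $x_n=-1$. This respects the marks and satisfies $\Gamma$. Every term of type $\beta$ denotes $0$.

Let $\Delta$ be the set of inequalities true in $\Model$, except for those of the form $f^+_n\le g^m_d$. Then $\Gamma\subseteq\Delta$ and $A\notin\Delta$. It suffices to show that $\Delta$ is closed under the inferences in question. So let $\Delta_0\subseteq\Delta$ have at most $k$ members. Its consequences hold in $\Model$. We need a model of $\Delta_0$ in which all the excepted inequalities fail.

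Since $n-2>2k$, there is some $c$ with $1<c<n$ such that $f^-_c$ is not an entire side of a member of $\Delta_0$. Form $\Model'$ by raising each $f^m_d$ with $d\ge2$, other than $f^-_c$, to the value $1$ on the tuples with $x_1=x_c=1$. The marks are still respected. The excepted inequalities now fail.

No value with $x_1=0$ has changed. So every term other than a bare function symbol keeps its denotation. It remains to check the members $t\le u$ of $\Delta_0$ whose two sides are bare function symbols. Values have only increased, so we may assume that $t$ was raised. Then $u$ is not a $g$-symbol, by the definitions of $\Model$ and $\Delta$. Nor is it $f^-_c$. So either $u$ was raised or it is $f^\pm_1$. In both cases $u$ has value $1$ at all the altered tuples. Thus $\Model'$ satisfies $\Delta_0$.
\end{proof}

\section{Conclusion}

The completeness theorem of~\cite{MI} does not extend to marked types. Over weakly complete base preorders, marks on several arguments rule out a bound on the number of premises (Theorem~\ref{thm-tonoid}). Marks inside argument types rule out compactness (Theorem~\ref{thm-compact}). Comparison at common supertypes rules out every effective axiomatization, even for finitely many hypotheses, and it does so over arbitrary base preorders as well (Theorem~\ref{thm-main}).

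Two questions remain. First, is consequence from finitely many \emph{plain} inequalities decidable? Our counter machines use restriction to subtypes, and Theorem~\ref{thm-tree} uses infinitely many hypotheses. Second, is there an effective complete system for marked types over complete lattices? Lemma~\ref{lem-retract} has no analogue there. By Theorem~\ref{thm-tonoid}, such a system would need unboundedly many premises or some further device, such as rules with fresh constants.

\end{document}
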